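# A Critical Angle for Ensembles of $K$-Subspaces with Low-Dimensional Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-subspaces algorithm (KSS) clusters data by fitting candidate subspaces of a chosen dimension $r$, and ensemble $K$-subspaces (EKSS) pools many of its randomly initialized runs. EKSS has been used successfully with $r$ far below the true dimension $d$. We ask how small $r$ can be. For two subspaces at angle $\theta$, the answer is governed by a critical angle that does not depend on $d$:
$$\sec\theta_r=1+\frac1r+\int_0^{\pi/2}\cos^{r-1}t\,dt .$$
For $r\le d/2$ we find all minimizers of the population KSS cost, and show that their partitions are independent of the true labels exactly when $\theta\le\theta_r$. We then show that the same angle decides the outcome of EKSS in high dimension. Above it, EKSS clusters every point correctly, although each of its base clusterings errs on a constant fraction of the points. Below it, the KSS iterations turn an almost perfect neighbor graph into one in which half of the connections are false.

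## I. Introduction

Images of faces and trajectories of moving objects are often modeled as samples from a union of linear subspaces. The $K$-subspaces algorithm [2], [3] clusters such data by alternately assigning points to the nearest candidate subspace and refitting each candidate by principal component analysis (PCA). Lipor, Hong, Tan and Balzano [1] proposed to run it from many random starts and to cluster the resulting matrix of co-clustering frequencies.

In their method, EKSS, the candidate dimension $r$ is a free parameter. Their guarantees hold for every $r$, but only when no PCA step is taken. Their experiments suggest that small $r$ remains useful with PCA steps. On the Yale face data, whose nominal dimension is $9$, their best setting is $r=2$. It gives $14\%$ error, against $54\%$ for the best of a thousand KSS runs. We therefore ask: *how small can the candidates be before the KSS iterations stop seeing the clusters?*

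Two small candidates can lower the KSS cost in two ways. Each can lean toward one true subspace, or both can lie midway between the subspaces and cut each cluster in half. Our first contribution settles this competition exactly, at any noise level. Without noise, leaning wins precisely when $\theta>\theta_r$. The smallest useful candidate dimension is thus asymptotic to $2\pi/\theta^4$ as $\theta\to0$, however large $d$ is.

Our second contribution follows EKSS from its random initialization. Above $\theta_r$, the consensus of $O(\log N)$ runs clusters all $N$ points correctly, even when every run has error close to $50\%$. Below $\theta_r$, iterating removes the label information that the initial co-association matrix contained.

Section II gives the model and earlier work, Section III defines the critical angle, and Section IV states the guarantees. Section V concludes, and the Appendix contains the proofs.

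## II. Problem Formulation & Related Work

Let $\mathcal S_+,\mathcal S_-\subset\mathbb R^D$ be $d$-dimensional subspaces with orthonormal bases $U_+,U_-$. We observe $N=2n$ points $x_i=U_{\sigma_i}a_i$, with $n$ on each subspace and $a_i$ i.i.d. uniform on $\mathbb S^{d-1}$. The subspaces are *isoclinic at angle $\theta$* if all their principal angles equal $\theta$, as in the angle experiments of [1]. Throughout, $0<\theta<\pi/2$.

We identify two $r$-dimensional candidates with their projections $P=(P_1,P_2)$. Their KSS cost is $\sum_i\min_k\|x_i-P_kx_i\|^2$. The *error* of a partition is the fraction of misassigned points, minimized over the naming of its two cells.

EKSS [1, Alg. 1] performs $B$ independent runs. Each draws two uniformly random candidates, assigns the points, and takes $T$ KSS iterations. The co-association $A_{ij}$ is the fraction of runs that place $x_i$ and $x_j$ together. Each point is then joined to the $q$ other points with the largest $A_{ij}$, and spectral clustering is applied. An edge between the two subspaces is a *false connection*.

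### A. Subspace Clustering

For $T=0$, the expectation of $A_{ij}$ increases with $|\langle x_i,x_j\rangle|$ [1, Lemma 3], so EKSS inherits the guarantees of thresholded subspace clustering [4].

Wang, Liu, So and Balzano [5] prove local convergence of KSS at affinity at most $1/2$ and supply a spectral initialization. They estimate the true dimensions from an upper bound. Liu, Wang and Balzano [6] bound the error of global minimizers for noisy data, and Lerman and Zhang [7] study $\ell_p$ costs with outliers. Both use candidates of the true dimension. We know of no analysis of the KSS optimum or iterations for $r<d$. Bodmann and George [8] ask a related question about the population optimum of $2$-means on two touching spheres.

Noiseless independent subspaces are easy for other methods, such as sparse subspace clustering [9]. Our threshold describes KSS and EKSS, and is not a limit on all algorithms.

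### B. Consensus Clustering

Evidence accumulation is due to Fred and Jain [10]. Results in the style of Condorcet's jury theorem [11], [12] show that a consensus can be correct when the base clusterings are *assumed* to be suitably random perturbations of the truth. We derive such behavior for an actual base algorithm.

Analyzing a population iteration first and then transferring to the sample is familiar from the EM algorithm [13], as is tracking a small overlap from a random start [14]. Our treatment of the optimum uses majorization [15], a triangle inequality for principal angles of the kind studied in [16], and Topkis's lattice argument [17].

## III. Ensemble $K$-Subspaces with Small Candidates

### A. Tilted Candidates

Put $v(\phi)=(\cos\phi,\sin\phi)^T$ and $v_\pm=v(\pm\theta/2)$. If the principal angle $\theta$ has multiplicity $d'$, we identify the span of its principal vectors with $\mathbb R^2\otimes\mathbb R^{d'}$ so that the principal pairs are $v_\pm\otimes e$. In the isoclinic case we take $U_\sigma a=v_\sigma\otimes a$, and we call $v(0)\otimes\mathbb R^d$ the *bisector*.

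**Definition 1 (Tilted pair).** Two candidates form a *tilted pair* with tilt $\phi\in[-\theta/2,\theta/2]$ if they equal $v(\phi)\otimes\mathcal E_1$ and $v(-\phi)\otimes\mathcal E_2$ for mutually orthogonal $r$-dimensional subspaces $\mathcal E_1,\mathcal E_2\subset\mathbb R^{d'}$. The pair is *blind* if $\phi=0$.

A blind pair sends a random point of either subspace to each cell with probability $1/2$.

### B. Parameter Selection

Define
$$J_r=\int_0^{\pi/2}\cos^{r-1}t\,dt,\qquad \beta=\frac1{rJ_r},$$
$$m(z)=\frac1{J_r}\int_0^z(1-t^2)^{r/2-1}dt,\qquad \gamma(z)=\beta(1-z^2)^{r/2}.$$
Let $\nu\ge0$ be a noise variance. It is zero everywhere except in Lemma 1 and Theorem 1. Put
$$b(\phi)=\nu+\cos^2\Big(\frac\theta2-\phi\Big),\qquad z(\phi)=\frac{b(\phi)-b(-\phi)}{b(\phi)+b(-\phi)}=\frac{\sin\theta\sin2\phi}{1+2\nu+\cos\theta\cos2\phi},$$
$$h(\phi)=\frac12\arctan\Big(\tan\theta\,\frac{m(z(\phi))}{1+\gamma(z(\phi))}\Big),\qquad \Lambda=\frac{\sin^2\theta}{(J_r+1/r)\cos\theta\,(1+2\nu+\cos\theta)}.$$
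We will see that a noiseless population KSS step changes the tilt from $\phi$ to $h(\phi)$.

**Lemma 1.** *The function $h$ is odd and strictly increasing on $[-\theta/2,\theta/2]$, and $h'(0)=\Lambda$. There is a $\phi_*\in[0,\theta/2)$ such that $h(\phi)>\phi$ on $(0,\phi_*)$ and $h(\phi)<\phi$ on $(\phi_*,\theta/2]$. Moreover, $\phi_*>0$ if and only if $\Lambda>1$.*

We write $m_*=m(z(\phi_*))\in[0,1)$ and $\varepsilon_*=(1-m_*)/2$.

**Definition 2 (Critical angle).** The *critical angle* $\theta_r$ is given by $\sec\theta_r=1+1/r+J_r$.

For $\nu=0$ we have $\Lambda=(\sec\theta-1)/(J_r+1/r)$, so $\Lambda>1$ means $\theta>\theta_r$. Since $J_r\sim\sqrt{\pi/(2r)}$, we have $\theta_r\sim(2\pi/r)^{1/4}$.

| $r$ | 1 | 2 | 3 | 9 | 100 |
|---|---|---|---|---|---|
| $\theta_r$ | $73.7^\circ$ | $66.4^\circ$ | $61.8^\circ$ | $49.5^\circ$ | $28.3^\circ$ |

## IV. Recovery Guarantees

### A. Minimizers of the KSS Cost

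Let $x=U_\sigma g+\sqrt\nu\,g'$, where $\sigma$ is a uniform sign, $g\in\mathbb R^d$ and $g'\in\mathbb R^D$ are standard Gaussian, and all three are independent. Minimizing the population KSS cost means maximizing
$$\Psi(P)=\mathbb E\max_k\|P_kx\|^2 .$$
For $\nu=0$ this model differs from that of Section II only by an independent radius. The expected cost per point there is $1-\Psi/d$. Below, $X$ and $Y$ are independent $\chi_r^2$ variables.

**Theorem 1 (Global optimum).** *Let $d\ge2r$ and $\nu\ge0$, and suppose all principal angles between $\mathcal S_+$ and $\mathcal S_-$ are at least $\theta$. Every pair of $r$-dimensional candidates satisfies*
$$\Psi(P)\le\Psi_*:=\mathbb E\max\{b(\phi_*)X,\ b(-\phi_*)Y\},$$
*with equality exactly for the tilted pairs with tilt $\pm\phi_*$.*

*In particular, if the $2r$ smallest principal angles equal $\theta$, these pairs are the minimizers of the population cost. They have error $\varepsilon_*$, and they are blind if and only if $\Lambda\le1$.*

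The proof bounds $\Psi$ by a function of $2r$ tilts, one for each candidate direction. That function is symmetric and strictly supermodular, which forces the tilts to agree at any maximum. The result carries over to samples and to unequal angles.

**Corollary 1 (Sample minimizers).** *Fix $r$ and $\theta$. Consider a sequence of the problems in Section II, with $d\ge2r$ and $N/d^4\to\infty$, in which the $2r$ smallest principal angles tend to $\theta$. The error of any global minimizer of the sample cost tends to $\varepsilon_*$ in probability.*

This covers independent, uniformly random subspaces with $d/D\to\rho\in(0,1/2)$. Any fixed number of their largest squared principal cosines tend in probability to $4\rho(1-\rho)$ [18], [19], so $\sin\theta=1-2\rho$. The optimum is therefore no better than guessing exactly when $\rho\ge(1-\sin\theta_r)/2$. For $r=2$ the boundary is $\rho\approx0.042$.

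### B. EKSS Recovery Guarantees

We now take isoclinic subspaces, fix $r$ and $\theta$, and let $d\to\infty$ with arbitrary $D\ge2d$. Constants depend only on $r$ and $\theta$. A *rotation* is a map $I_2\otimes Q$ with $Q\in O(d)$, and it preserves the data distribution.

Let $P^t$ be the candidates after $t$ iterations of randomly initialized KSS run on the data distribution itself. Let $\mathcal O_*$ be the set of tilted pairs with tilt $\pm\phi_*$.

**Lemma 2 (Population runs reach the optimum).** *Suppose $\theta\ne\theta_r$. There are constants $C,\eta>0$ and a rotation-invariant event $\mathcal G$ for the initialization with the following properties.*

1. *If $\theta<\theta_r$, then $\mathbb P(\mathcal G)\ge1-Ce^{-\eta d}$. On $\mathcal G$ there is a blind pair $P^\infty$ with $\|P^t-P^\infty\|\le Ce^{-\eta t}$ for all $t\ge1$.*
2. *If $\theta>\theta_r$, then $\mathbb P(\mathcal G)\ge1-Cd^{-\eta}$, and $\sup_{t\ge C\log d}\operatorname{dist}(P^t,\mathcal O_*)\to0$ uniformly on $\mathcal G$.*

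For the sample algorithm we assume, with $C_0$ a sufficiently large constant, that
$$C_0\log d\le T\le C_0^{-1}\log N,\qquad \log N=o(d).\tag{1}$$
This allows $N$ to be polynomial in $d$. The same data are used in all iterations of all runs.

**Theorem 2 (Correct clustering above the critical angle).** *Assume (1) and $\theta>\theta_r$. With probability $1-o(1)$, the following hold.*

1. *For all $i\ne j$,*
$$\Big|A_{ij}-\frac{1+\sigma_i\sigma_jm_*^2}{2}\Big|\le\sqrt{\frac{2\log N}{B}}+o(1).$$
2. *If $B\ge9m_*^{-4}\log N$, there are no false connections for any $q<n$, and EKSS clusters all points correctly for $n/2\le q<n$.*
3. *If $B=d^{o(1)}$, every one of the $B$ base clusterings has error $\varepsilon_*+o(1)$.*

In the next theorem, $B=\infty$ means that $A$ holds the exact co-clustering probabilities.

**Theorem 3 (Loss of the clusters below the critical angle).** *Assume (1), $\theta<\theta_r$ and $d^{11}\le B\le\infty$. There is an increasing function $f_\infty$, depending only on $r$ and $d$, such that with probability $1-o(1)$,*
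$$\max_{i\ne j}\big|A_{ij}-f_\infty(|\langle a_i,a_j\rangle|)\big|\le Cd^{-5}.\tag{2}$$
*For every choice of $1\le q<n$, the expected fraction of false connections among the $q$ neighbors of a point tends to $1/2$. On the same data with $T=0$, $B=\infty$ and $q=o(N)$, this fraction tends to $0$.*

### C. Discussion of Results

A premise of [1] is that the consensus can be better than the best single run. Theorem 2 proves this, and with Corollary 1 it shows that the consensus also beats the global optimum of the cost. For $r=2$ and $\theta=70^\circ$, the runs and the optimum have limiting error about $19\%$, while EKSS makes no errors. As $\theta\downarrow\theta_r$, the error $\varepsilon_*$ tends to $1/2$. The reason for the gain is that the runs find the same tilt but use independent directions $\mathcal E_1,\mathcal E_2$, so they err on different points.

Theorem 2 permits any fixed affinity $\cos\theta<1$, with $r$ independent of $d$. The correct-clustering guarantees in [1] need $N$ exponential in $d$, and those in [5] need affinity at most $1/2$ and candidates of full dimension.

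In the experiments of [1], iterating always helped. Theorem 3 shows that this can fail when $r$ is too small. In the terminology of [1], the matrix in (2) is still angle preserving, but for the projections of the data onto the bisector. Those projections carry no label information.

## V. Conclusion

We determined how small the KSS candidates can be for two subspaces. One explicit angle governs both the optimum of the cost and the outcome of the ensemble.

Several questions remain. Theorems 2 and 3 concern noiseless isoclinic subspaces and exclude $\theta=\theta_r$. They need order $\log d$ iterations, and the exponent in their sample size is not explicit. Theorem 3 describes the neighbor graph and does not analyze the final spectral step. The range $d/2<r<d$ and the case of more than two subspaces are also open.

## Appendix: Proofs of Theoretical Results

The variable $Z=(X-Y)/(X+Y)$ is independent of $X+Y$ and has density $(1-t^2)^{r/2-1}/(2J_r)$ on $(-1,1)$. In particular, $\beta=\mathbb E|Z|$. For $|z|<1$, put
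$$\epsilon=\operatorname{sign}\big((1+z)X-(1-z)Y\big)=\operatorname{sign}(Z+z).$$
Since $\mathbb E[Z\epsilon]=\gamma(z)$, we have
$$\mathbb E\epsilon=m(z),\qquad \mathbb E[X\epsilon]=r\big(m(z)+\gamma(z)\big),\qquad \mathbb E[Y\epsilon]=r\big(m(z)-\gamma(z)\big).\tag{3}$$

### A. Proof of Lemma 1

The function $b$ is positive and strictly increasing. Hence $z$ and $h$ are odd and strictly increasing. Also $|h|<\theta/2$, because $|m|<1$.

Put $\kappa=1+2\nu$. For $\phi>0$, substitution gives
$$\frac{\tan2\phi}{\tan2h(\phi)}=\Xi(z(\phi))\,\frac{\cos\theta}{\sin^2\theta}\sqrt{1+2\kappa\cos\theta\sec2\phi+(\kappa^2-\sin^2\theta)\sec^22\phi},\tag{4}$$
where
$$\Xi(z)=\frac{z(1+\gamma(z))}{m(z)\sqrt{1-z^2}},\qquad\text{that is,}\qquad \Xi(\sin t)=J_r\,\frac{\tan t+\beta\sin t\cos^{r-1}t}{\int_0^t\cos^{r-1}\tau\,d\tau}.$$
The last numerator and denominator vanish at $t=0$. With $y=\sec t\ge1$, the ratio of their derivatives is
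$$y^{r+1}+\beta\big(r/y-(r-1)y\big).$$
Its derivative in $y$ is at least $r+1-\beta(2r-1)$. This is positive, since $\beta=2/\pi$ for $r=1$, while $\beta\le1/2$ for $r\ge2$ because $|Z|$ then has a nonincreasing density.

By the monotone form of l'Hôpital's rule, $\Xi$ increases from $\Xi(0+)=J_r+1/r$. So (4) increases strictly from $1/\Lambda$, and it exceeds $1$ at $\phi=\theta/2$. The lemma follows. ∎

### B. Proof of Theorem 1

**Decoupling.** Fix $\sigma$. Let $\Sigma=U_\sigma U_\sigma^T+\nu I$ and $\Gamma_k=\Sigma^{1/2}P_k\Sigma^{1/2}$. The $r$ largest eigenvalues of $\Gamma_k$ are $\nu+\cos^2\alpha$, where $\alpha$ ranges over the principal angles between candidate $k$ and $\mathcal S_\sigma$. The others vanish. Given $\sigma$, the expected maximum is
$$\tfrac12\operatorname{tr}(\Gamma_1+\Gamma_2)+\tfrac12\mathcal N(\lambda),\qquad \mathcal N(\lambda)=\mathbb E\Big|\sum_i\lambda_ig_i^2\Big|,$$
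where $\lambda$ is the spectrum of $\Gamma_1-\Gamma_2$ and the $g_i$ are independent standard Gaussians.

Let $\bar\lambda$ list the $r$ largest eigenvalues of $\Gamma_1$, the negatives of those of $\Gamma_2$, and zeros. By Ky Fan's inequality, $\bar\lambda$ majorizes $\lambda$. So $\lambda$ is a convex combination of permutations of $\bar\lambda$ [15], and $\mathcal N(\lambda)\le\mathcal N(\bar\lambda)$.

Equality forces $\Gamma_1\Gamma_2=0$. To see this, we may assume that both matrices are nonzero. The permutations in the convex combination define linear forms that each change sign in the open positive orthant. At equality they never have opposite signs there, so they are positive multiples of one another. Having the same norm, they are equal. Hence $\|\Gamma_1-\Gamma_2\|_F^2=\|\Gamma_1\|_F^2+\|\Gamma_2\|_F^2$, which gives $\Gamma_1\Gamma_2=0$.

**Reduction to tilts.** Order the principal angles of one candidate with $\mathcal S_\pm$ as $\alpha_1^+\le\dots\le\alpha_r^+$ and $\alpha_1^-\ge\dots\ge\alpha_r^-$. The candidate has an $i$-dimensional subspace whose vectors are within angle $\alpha_i^+$ of $\mathcal S_+$. It also has an $(r-i+1)$-dimensional subspace whose vectors are within angle $\alpha_i^-$ of $\mathcal S_-$. These share a unit vector, so $\alpha_i^++\alpha_i^-\ge\theta$.

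We can therefore choose $\phi_1,\dots,\phi_{2r}\in[-\theta/2,\theta/2]$ with $\alpha_i^\sigma\ge\theta/2-\sigma\phi_i$ for the first candidate and $\alpha_i^\sigma\ge\theta/2+\sigma\phi_{r+i}$ for the second. Together with decoupling, this gives
$$\Psi(P)\le\bar\Psi(\boldsymbol\phi):=\frac12\sum_\sigma\mathbb E\max\Big\{\sum_{i\le r}b(\sigma\phi_i)g_i^2,\ \sum_{i>r}b(-\sigma\phi_i)g_i^2\Big\}.\tag{5}$$
Each expectation is strictly increasing in every coefficient. So equality in (5) forces equality in all the angle bounds.

**The optimal tilts agree.** Let $L_\sigma(\boldsymbol\phi)$ be the first inner sum in (5) minus the second. Then $\bar\Psi$ equals $\frac14\sum_\sigma\mathbb E|L_\sigma|$ plus a sum of functions of single coordinates. Almost surely, $\sigma L_\sigma$ is a sum of strictly increasing functions of single coordinates.

Let $\boldsymbol\phi,\boldsymbol\phi'$ be incomparable in the coordinatewise order, with coordinatewise minimum $\boldsymbol\phi^\wedge$ and maximum $\boldsymbol\phi^\vee$. The values of $L_\sigma$ at $\boldsymbol\phi,\boldsymbol\phi'$ lie strictly between its values at $\boldsymbol\phi^\wedge,\boldsymbol\phi^\vee$, and the two pairs have the same sum. By convexity of the absolute value,
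$$\bar\Psi(\boldsymbol\phi^\wedge)+\bar\Psi(\boldsymbol\phi^\vee)>\bar\Psi(\boldsymbol\phi)+\bar\Psi(\boldsymbol\phi').$$
The inequality is strict because the outer values have opposite signs near any $g$ with nonzero coordinates and $L_\sigma(\boldsymbol\phi)=0$.

Any two maximizers are thus comparable. Now $\bar\Psi$ is invariant under permutations within each half of $\boldsymbol\phi$ and under exchange of the halves. A maximizer and its image under such a symmetry are comparable and have the same coordinate sum, so they coincide. The symmetries act transitively on the coordinates, so every maximizer has the form $(\phi,\dots,\phi)$.

**The optimal value.** For such vectors, $\bar\Psi=\mathbb E\max\{b(\phi)X,b(-\phi)Y\}$. By (3), with $m,\gamma$ evaluated at $z(\phi)$, its derivative is
$$\frac r2\big[(1+\gamma+m)\sin(\theta-2\phi)-(1+\gamma-m)\sin(\theta+2\phi)\big]=r(1+\gamma)\cos\theta\cos2\phi\,\big[\tan2h(\phi)-\tan2\phi\big].$$
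By Lemma 1, the maximum is $\Psi_*$ and is attained only at $\pm\phi_*$.

**Equality.** Suppose $\Psi(P)=\Psi_*$. For $\phi=\phi_*$ or $\phi=-\phi_*$, every unit vector $u$ of the first candidate then has angle $\theta/2\mp\phi$ with $\mathcal S_\pm$. Its normalized projections onto $\mathcal S_\pm$ are at angle at most $\theta$, hence exactly $\theta$. So they form a principal pair $v_\pm\otimes e$, and $u=v(\phi)\otimes e$ lies on the arc joining them. The same applies to the second candidate with $-\phi$, and $\Gamma_1\Gamma_2=0$ gives $\mathcal E_1\perp\mathcal E_2$.

Conversely, for a tilted pair the two squared projections are $b(\sigma\phi)X$ and $b(-\sigma\phi)Y$. This gives equality at $\phi=\pm\phi_*$, and (3) gives the error. ∎

### C. Proof of Corollary 1

Consider the subsets of $\mathbb S^{d-1}$ that are unions or intersections of two sets defined by quadratic inequalities. This class has VC dimension $O(d^2)$. Let $\delta_N$ be the largest difference between empirical frequency and probability, over this class and both subspaces. The VC inequality [20, Theorem 8.3.23] gives
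$$\mathbb E\delta_N\le Cd/\sqrt N.\tag{6}$$
By integration over level sets, the sample averages of $\max_k\|P_kx\|^2$ and of $\langle\xi,x\rangle^2\mathbf 1\{x^TMx>0\}$ are within $\delta_N$ of their means. This holds for all $P$, all symmetric $M$ and all unit $\xi$, and also with a weak inequality.

Tilting by $\pm\phi_*$ in the first $2r$ principal planes shows that $\sup\Psi\ge\Psi_*-o(1)$. A sample minimizer thus has $\Psi\ge\Psi_*-o(1)-2d\delta_N$, and its sample and population errors differ by at most $\delta_N$. It remains to show that $\Psi\ge\Psi_*-o(1)$ forces the population error to tend to $\varepsilon_*$.

Replace each $\mathcal S_\sigma$ by a $2r$-dimensional subspace of it that contains the projections of both candidates. This preserves $\Psi$ and the error, and does not decrease the smallest principal angle. The configuration now fits in $\mathbb R^{6r}$, so every subsequence has a convergent subsequence. By Theorem 1, the limit is a tilted pair with tilt $\pm\phi_*$. Ties have probability zero there, so the errors converge to $\varepsilon_*$. ∎

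### D. Proof of Lemma 2

Write $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$, so that $s<c$.

**The update map.** A *state* is a pair $P=(P_1,P_2)$ of positive semidefinite rank-$r$ matrices on $\mathbb R^2\otimes\mathbb R^d$. It assigns $x$ by the sign of $x^T(P_1-P_2)x$. Put
$$M_\sigma=U_\sigma^T(P_1-P_2)U_\sigma,\qquad G(M)=\mathbb E[gg^T\operatorname{sign}(g^TMg)].$$
The matrices $2d\,\mathbb E[xx^T\mathbf 1\{x\in\text{cell }k\}]$ for the model of Section II are
$$C_{1},C_2=\frac12\sum_\sigma v_\sigma v_\sigma^T\otimes\big(I\pm G(M_\sigma)\big).\tag{7}$$
The population update $\mathcal TP$ consists of the projections onto their leading $r$-dimensional eigenspaces.

Call $P$ *regular* if both $M_\sigma$ have rank $2r$ and both $C_k$ have a gap after the $r$th eigenvalue. Then $\mathcal T$ is smooth near $P$. Indeed, the nearby matrices $M_\sigma$ have signature $(r,r)$, so each can be written as $LML^T$ with $M$ fixed and $L$ invertible and smoothly chosen. The substitution $g\mapsto L^Tg$ moves the dependence of the sign on $L$ into a smooth Gaussian density.

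The map $\mathcal T$ commutes with rotations. Each state is supported on $\mathbb R^2\otimes\mathcal L$ for some $\mathcal L$ of dimension at most $4r$. On $\mathbb R^2\otimes\mathcal L^\perp$, each $C_k$ is a $2\times2$ matrix tensored with the identity. If $\dim\mathcal L^\perp>r$, regularity therefore forces $\mathcal TP$ to be supported on $\mathbb R^2\otimes\mathcal L$ as well. So estimates for one trajectory, or for up to three states, can be made in the fixed dimension $d_0=14r$. Their constants do not depend on $d$.

**Symmetric states.** Fix an orthonormal frame $[E_1,F_1,E_2,F_2]$ with $d\times r$ blocks. For $u\in\mathbb R^{2\times2}$ with $\|u\|_F=1$, let $P[u]$ be the pair of candidates with bases
$$\begin{pmatrix}u_{11}E_1+u_{12}F_1\\u_{21}E_1+u_{22}F_1\end{pmatrix},\qquad\begin{pmatrix}u_{11}E_2+u_{12}F_2\\-u_{21}E_2-u_{22}F_2\end{pmatrix}.$$
Up to rotation, $P[u]$ depends only on $\varrho=uu^T$. Suppose both vectors $w_\sigma=u^Tv_\sigma$ are nonzero. Let $\hat w_\sigma=w_\sigma/|w_\sigma|$, and evaluate $m,\gamma$ at
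$$z=\frac{|w_+|^2-|w_-|^2}{|w_+|^2+|w_-|^2}=\frac{2cs\,\varrho_{12}}{c^2\varrho_{11}+s^2\varrho_{22}}.$$
By (3), $G(M_\sigma)=\sigma mI+\gamma(\Pi_{1\sigma}-\Pi_{2\sigma})$, where $\Pi_{k\sigma}$ projects onto the range of $U_\sigma^TP_kU_\sigma$. Thus $C_1$ acts on $\mathbb R^2\otimes\operatorname{span}(E_1,F_1)$ as $H\otimes I_r$, where
$$H=S\otimes I_2+\frac\gamma2\sum_\sigma(v_\sigma\otimes\hat w_\sigma)(v_\sigma\otimes\hat w_\sigma)^T,\qquad S=\begin{pmatrix}c^2&mcs\\mcs&s^2\end{pmatrix}.$$
On the orthogonal complement, $C_1\preceq S\otimes I$. Also $\lambda_{\max}(H)>\lambda_{\max}(S)$, since $v_+,v_-$ span $\mathbb R^2$. The matrix $C_2$ is the mirror image of $C_1$. So if the top eigenvalue of $H$ is simple, with unit eigenvector $u'$, then $P[u]$ is regular and $\mathcal TP[u]=P[u']$. We need two cases.

*Tilted states.* For $u=v(\phi)v(0)^T$ we obtain a tilted pair, denoted $P_\phi$. Here $H$ splits into the blocks $S+\gamma\operatorname{diag}(c^2,s^2)$ and $S$. The first has the simple top eigenvector $v(h(\phi))$. So $P_\phi$ is regular and $\mathcal TP_\phi=P_{h(\phi)}$. We denote the blind pair with $\phi=0$ by $P^\circ$.

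*Diagonal states.* Let $u=\operatorname{diag}(\cos\chi,\sin\chi)$ with $0\le\chi\le\pi/4$. Then $z=0$ and $\hat w_\sigma=v(\sigma\psi)$, where $\tan\psi=(s/c)\tan\chi<1$. On the coordinates $(u_{11},u_{22})$ and $(u_{12},u_{21})$, the matrix $H$ splits into
$$H_1=S+\beta p_1p_1^T,\quad p_1=\begin{pmatrix}c\cos\psi\\ s\sin\psi\end{pmatrix},\qquad H_2=S+\beta p_2p_2^T,\quad p_2=\begin{pmatrix}c\sin\psi\\ s\cos\psi\end{pmatrix}.$$
The top eigenvalue $\mu>c^2$ of $H_1$ is simple and satisfies
$$\beta\Big(\frac{c^2\cos^2\psi}{\mu-c^2}+\frac{s^2\sin^2\psi}{\mu-s^2}\Big)=1 .$$
Exchanging $\cos\psi$ and $\sin\psi$ strictly lowers the left side, so $H_2\prec\mu I$. The state is therefore regular. Its image is the diagonal state with
$$\tan\chi'=\frac sc\,\frac{\mu-c^2}{\mu-s^2}\tan\psi\le\frac{s^2}{c^2}\tan\chi .$$
Hence the trajectory $\bar P^t$ started at $\chi=\pi/4$ has $\chi_t>0$ and converges geometrically to $P^\circ$.

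We also need the effect of a small $\varrho_{12}$ at a diagonal state. Rotate so that $\hat w_\sigma=v(\sigma\psi)$. Both $\psi$ and $\gamma$ are even in $\varrho_{12}$, so to first order only $m$ changes in $H$. With $\xi=(\sin\chi',\cos\chi')^T$, first-order eigenvector perturbation gives
$$\frac{\partial\varrho'_{12}}{\partial\varrho_{12}}=\frac{2c^2s^2}{J_r(c^2\cos^2\chi+s^2\sin^2\chi)}\ \xi^T(\mu I-H_2)^{-1}\xi>0.\tag{8}$$
This expression tends to $\Lambda$ as $\chi\to0$.

Fix a small neighborhood $\mathcal U$ of all diagonal and tilted states and their rotations. On $\mathcal U$ the eigengaps are bounded below and $\mathcal T$ has bounded first and second derivatives. The trajectories below remain in $\mathcal U$, at a fixed distance from its boundary.

**The derivative at $P^\circ$.** Let $\mathcal D$ be this derivative. Consider first a nearby state supported in the bisector. It has $M_+=M_-=M$, and $G(M)$ is diagonal in an eigenbasis of $M$. By (7), the state is mapped to the blind pair formed by the positive and negative eigenspaces of $M$, which is a fixed point. On these directions, $\mathcal D$ is thus a projection onto the tangent space of the manifold of blind pairs.

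The remaining directions perturb the bases to $\binom{E_k}{W_k}$. Put
$$M_0=E_1E_1^T-E_2E_2^T,\qquad\Delta=W_1E_1^T+E_1W_1^T-W_2E_2^T-E_2W_2^T.$$
To first order, $M_\sigma=c^2(M_0+\sigma(s/c)\Delta)$. We have $G(M_0)=\beta M_0$. Let $\dot G$ be the derivative of $G$ at $M_0$ in the direction $\Delta$. The off-diagonal blocks in (7) are $\pm s^2\dot G$, so
$$W_k'=\pm s^2\big[c^2(1+\beta)I-s^2(I\pm\beta M_0)\big]^{-1}\dot GE_k,$$
with upper signs for $k=1$. The nonzero eigenvalues of $W\mapsto W'$, with multiplicity, are those of the induced map $\Delta\mapsto\Delta'$. Split $\Delta$ into blocks along $E_1$, $E_2$ and their complement, indexed by $1,2,0$. Note that $\Delta_{00}=0$.

The off-diagonal blocks are infinitesimal rotations of $M_0$, so $\dot G=\beta\Delta$ for them. The multipliers are
$$\frac{\beta s^2}{\cos\theta+\beta c^2}<1\quad\text{on }\Delta_{01},\Delta_{02},\qquad\frac{2\beta s^2}{\cos\theta+\beta}<1\quad\text{on }\Delta_{12}.$$
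For block diagonal $\Delta$, the matrix $\dot G$ is block diagonal and $\Delta'_{kk}=\Lambda J_r\dot G_{kk}$. Condition on the directions $\xi_k$ of $E_k^Tg$, which are independent and uniform on $\mathbb S^{r-1}$. Applying (3) gives
$$\Delta'_{kk}=\frac{\Lambda r}2\,\mathbb E\big[(\xi_1^T\Delta_{11}\xi_1+\xi_2^T\Delta_{22}\xi_2)\,\xi_k\xi_k^T\big].$$
The multiplier is $\Lambda$ for $\Delta_{11}=\Delta_{22}=I$, which is the tilt direction. It is $0$ for $\Delta_{11}=-\Delta_{22}=I$, and $\Lambda/(r+2)$ for traceless blocks.

So if $\Lambda<1$, all eigenvalues transverse to the blind pairs lie in $[0,1)$. If $\Lambda>1$, then $\Lambda$ is a simple, strictly dominant eigenvalue, with eigenvector $\mathbf v=\partial_\phi P_\phi|_{\phi=0}$.

**The initialization.** Compress the two initial projections to $\mathcal S_++\mathcal S_-$ and multiply both by $D/(2d)$. This does not change the assignment. The resulting state $P^0$ has entries $O_kR_kO_k^T$, where the $O_k$ are uniform $2d\times r$ frames, independent of each other and of the $r\times r$ matrices $R_k$.

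Realize $O_1,O_2$ as the polar factors of $\binom{V_1}{V_2}$ and $\binom{V_3}{-V_4}$, where $V=[V_1,\dots,V_4]$ is a standard Gaussian $d\times4r$ matrix independent of $R_1,R_2$. Take $[E_1,F_1,E_2,F_2]$ to be the polar factor of $V$, and let $\Omega=V^TV/d$. In this frame, $P^0$ is a fixed smooth function of $(\Omega,R_1,R_2)$, equal to $\bar P^0$ at $(I,I,I)$. Gaussian covariance concentration gives
$$\mathbb P\big\{\|\Omega-I\|+\|R_1-I\|+\|R_2-I\|>\delta\big\}\le Ce^{-d\delta^2/C},\qquad0<\delta\le1.\tag{9}$$
We define $\mathcal G$ in terms of $(\Omega,R_1,R_2)$, so it is rotation invariant.

**The case $\Lambda<1$.** Let $\mathcal G$ be the event that the deviation in (9) is below a small constant. On $\mathcal G$, the trajectory follows $\bar P^t$ for a fixed number of steps and enters a small neighborhood of the blind pairs. By the spectrum of $\mathcal D$ and Taylor's theorem, a fixed power of $\mathcal T$ halves the distance to the blind pairs there. Each step has length at most a constant times that distance. The trajectory therefore converges geometrically to a blind pair.

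**The case $\Lambda>1$.** Extend $\mathcal T$ to nearby pairs of symmetric matrices by first truncating them to rank $r$. This adds only zero eigenvalues to $\mathcal D$. Choose a norm in which $\|\mathcal D\|=\Lambda$ and $\mathcal D$ has smaller norm on the invariant complement of $\mathbf v$.

Let $\mathcal D_t$ be the derivative at $\bar P^t$. Since $\mathcal D_t\to\mathcal D$ geometrically, $\|\mathcal D_{t-1}\cdots\mathcal D_j\|\le C\Lambda^{t-j}$. The $\mathbf v$-component of $\Lambda^{-t}\mathcal D_{t-1}\cdots\mathcal D_0y$ thus has geometrically decaying increments, and its other component decays geometrically. So for some linear functional $\ell$ and some $c_1>0$,
$$\Lambda^{-t}\mathcal D_{t-1}\cdots\mathcal D_0\,y=\ell(y)\mathbf v+O(e^{-c_1t}\|y\|).\tag{10}$$

The deviations $y_t=P^t-\bar P^t$ satisfy $y_{t+1}=\mathcal D_ty_t+O(\|y_t\|^2)$. As long as $\Lambda^t\|y_0\|$ is below a small constant, induction gives $\|y_t\|\le C\Lambda^t\|y_0\|$. The accumulated quadratic error is at most $C\sum_{j<t}\Lambda^{t-j}\Lambda^{2j}\|y_0\|^2$. After decreasing $c_1$ if necessary, we obtain
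$$P^t=P^\circ+\Lambda^t\ell(y_0)\mathbf v+O\big(e^{-c_1t}+\Lambda^{2t}\|y_0\|^2\big).\tag{11}$$

We next show that $\ell(y_0)$ is rarely small. To first order it equals $\operatorname{tr}(L(\Omega-I))$ plus a function of $R_1,R_2$, for a fixed symmetric matrix $L$. To see that $L\ne0$, take $R_k=I$ and $\Omega=\operatorname{diag}(2\varrho,2\varrho)\otimes I_r$ with $\varrho_{11}=\varrho_{22}=1/2$. Then $P^0=P[\varrho^{1/2}]$. By (8), an infinitesimal $\varrho_{12}$ is multiplied by $\Lambda^{t+o(t)}$ in $t$ steps. But $r\varrho_{12}$ is the trace of the off-diagonal block of the first projection, which is a linear function of the state. By (10), such growth is impossible if $\ell$ vanishes on this perturbation.

Thus $\operatorname{tr}(L(\Omega-I))$ is an average of $d$ i.i.d. nondegenerate Gaussian quadratic forms, independent of $R_1,R_2$. For a small $\eta>0$, let
$$\mathcal G=\big\{\|y_0\|\le d^{-1/2+\eta},\ \ |\ell(y_0)|\ge d^{-1/2-\eta}\big\}.$$
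By (9) and the Berry–Esseen theorem, $\mathbb P(\mathcal G)\ge1-Cd^{-\eta}$.

Choose $t_1$ with $\Lambda^{t_1}\asymp d^{1/2-10\eta}$, and put $\phi_1=\Lambda^{t_1}\ell(y_0)$. On $\mathcal G$, for $\eta$ small enough, (11) gives
$$C^{-1}d^{-11\eta}\le|\phi_1|\le Cd^{-9\eta},\qquad\|P^{t_1}-P_{\phi_1}\|\le Cd^{-18\eta}.$$
In a fixed small ball around $P^\circ$, the map $\mathcal T$ is $\Lambda^{1.1}$-Lipschitz and $|h(\phi)|\ge\Lambda^{0.9}|\phi|$. The iterates of $\phi_1$ under $h$ therefore reach a fixed size after $j$ steps, where $\Lambda^{0.9j}\le Cd^{11\eta}$. Until then, the true trajectory stays within $C\Lambda^{1.1j}d^{-18\eta}\le Cd^{-4\eta}$ of the tilted one. By Lemma 1, for large $d$ it enters any prescribed neighborhood of $\mathcal O_*$ after a bounded number of further steps.

Finally, a KSS step never decreases $\Psi$. By Theorem 1 and compactness in dimension $d_0$, the sets $\{\Psi>\Psi_*-\delta\}$ shrink to $\mathcal O_*$ as $\delta\to0$. So the trajectory stays near $\mathcal O_*$ at all later times. ∎

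### E. Proof of Theorem 2

We first compare sample runs with population runs, for either sign of $\theta-\theta_r$. By (6), Markov's inequality and $\log N=o(d)$, with probability $1-o(1)$ the data satisfy
$$\delta_N\le d^2/\sqrt N,\qquad\max_{i\ne j}|\langle a_i,a_j\rangle|=o(1).$$
Fix such data. By Appendix C, the sample versions of (7) are within $2d\delta_N$ of (7) in operator norm, simultaneously for all regular states. This covers any rule for ties, since each cell lies between an open and a closed one.

By the Davis–Kahan theorem, a sample step from a state in $\mathcal U$ differs from the population step by at most $Cd^3/\sqrt N$. Let $\hat P^t$ be the sample run with the same initialization as $P^t$. On $\mathcal G$, induction and (1) give
$$\|\hat P^t-P^t\|\le C^td^3/\sqrt N\le d^{-11},\qquad t\le T.\tag{12}$$

Now let $\theta>\theta_r$. Given $\mathcal G$, the law of $P^T$ is rotation invariant and does not depend on the data. By Lemma 2, it is the law of an independent uniform rotation $Q$ applied to a state that is supported on the first $d_0$ coefficient coordinates and lies within $o(1)$ of $P_{\pm\phi_*}$.

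Let $g^{(i)}$ be $\sqrt d$ times the first $d_0$ coordinates of $Q^Ta_i$. Since the $a_i$ are nearly orthogonal, $(g^{(i)},g^{(j)})$ converges in law to two independent standard Gaussian vectors, uniformly over $i\ne j$. By (12), $x_i$ is assigned by the sign of
$$g^{(i)T}M_{\sigma_i}g^{(i)}+o\big(1+\|g^{(i)}\|^2\big),$$
where $M_\sigma$ belongs to $P_{\pm\phi_*}$. The limiting quadratic form has no atom at zero. Given the sign of the tilt, the two assignments are therefore asymptotically independent. By (3), their means are $\pm\sigma_im_*$ and $\pm\sigma_jm_*$, with the same choice of sign. Hence
$$\mathbb E[A_{ij}\mid\text{data}]=\tfrac12(1+\sigma_i\sigma_jm_*^2)+o(1).$$
The runs are independent given the data. Hoeffding's inequality and a union bound prove the first claim.

If $B\ge9m_*^{-4}\log N$, the deviation is below $m_*^2/2$ for large $d$. Every entry within a subspace then exceeds every entry between the subspaces, so there are no false connections. For $q\ge n/2$, each cluster has $n$ vertices and minimum degree at least $n/2$, so it is connected. Spectral clustering returns these two components [1, Proposition 1].

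If $B=d^{o(1)}$, all runs satisfy $\mathcal G$ with probability $1-o(1)$. Their population errors are $\varepsilon_*+o(1)$ by Lemma 2 and (12), and their sample errors differ from these by at most $\delta_N$. ∎

### F. Proof of Theorem 3

**The limiting matrix.** Let $[E_1,E_2]$ be a uniformly random frame. Define $f_\infty(t)$ as the probability that $a\mapsto\|E_1^Ta\|^2-\|E_2^Ta\|^2$ has the same sign at two unit vectors with inner product $t$.

Fix data as in Appendix E. Given $\mathcal G$, the pair $P^\infty$ is a uniformly random blind pair. By Lemma 2, (1) and (12), $\|\hat P^T-P^\infty\|\le2d^{-11}$. The two pairs can therefore assign $x_i$ differently only if
$$d\,\big|\|E_1^Ta_i\|^2-\|E_2^Ta_i\|^2\big|\le Cd^{-10}.$$
The left side has the law of $R|Z|$, where $R/d\sim\operatorname{Beta}(r,d/2-r)$. This event has probability at most
$$\mathbb P\{R\le d^{-5}\}+\mathbb P\{|Z|\le Cd^{-5}\}=O(d^{-5}).$$
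Hoeffding's inequality, with $B\ge d^{11}$ and $\log N\le d$, now gives (2).

**The slope of $f_\infty$.** We use the planar averaging idea from the proof of [1, Lemma 3]. On the unit circle of a fixed plane, the quadratic form equals $\alpha_0+\alpha_1\cos(2\varphi-\varphi_0)$, with $\alpha_1\ge0$ and $\varphi_0$ uniform and independent of $(\alpha_0,\alpha_1)$. Modulo $\pi$, its less frequent sign occupies an arc of length $\zeta=\arccos\min\{1,|\alpha_0|/\alpha_1\}$. Hence, for $0<t<1$,
$$f_\infty(t)=1-\frac2\pi\,\mathbb E\min\{\arccos t,\zeta\},\qquad f_\infty'(t)\ge\frac2\pi\,\mathbb P\{|\alpha_0|<t\alpha_1\}.$$

The pair $(d\alpha_0,d\alpha_1)$ is a fixed function of a matrix $W$ equal to $\sqrt d$ times a $2r\times2$ block of a uniform orthogonal matrix. The density of $W$ is proportional to $\det(I-W^TW/d)^{(d-2r-3)/2}$ and converges locally uniformly to the Gaussian density. There is a value of $W$ with $\alpha_0=0$, $\nabla\alpha_0\ne0$ and $\alpha_1>0$. Integrating near it gives $f_\infty'(t)\ge t/C$.

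Consequently $f_\infty(t+d^{-2})-f_\infty(t)\ge d^{-4}/C$. Fix $i$ and put $t_j=|\langle a_i,a_j\rangle|$. Under (2), for large $d$,
$$t_j\ge t_k+d^{-2}\quad\Longrightarrow\quad A_{ij}>A_{ik}.\tag{13}$$

**Half of the neighbors are false.** The $N-1$ variables $t_j$ are i.i.d. with density proportional to $(1-t^2)^{(d-3)/2}$. Let $\bar F$ be their tail function and $t_{(q)}$ the $q$th largest. The indices of the $q$ largest form a uniformly random set, so their expected false fraction is $n/(2n-1)$. By (13), any neighbor of $x_i$ outside this set has $t_j\in(t_{(q)}-d^{-2},t_{(q)})$.

The logarithm of the density is $d$-Lipschitz on $[0,1/2]$, so the hazard rate is at most $Cd$ on $[0,1/3]$. Thus $\bar F(t-d^{-2})\le(1+C/d)\bar F(t)$ for $t\le1/3$. Also $\bar F(t_{(q)})\sim\operatorname{Beta}(q,N-q)$. On the event $t_{(q)}\le1/3$, which has probability $1-o(1)$, the expected number of $t_j$ in the interval is therefore at most
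$$\frac Cd\,(N-1-q)\,\mathbb E\frac{\bar F(t_{(q)})}{1-\bar F(t_{(q)})}=\frac{Cq}d .$$
So the expected false fraction tends to $1/2$.

**No iterations.** For $T=0$ and $B=\infty$, the two-candidate case of [1, Lemma 3] says that $A_{ij}$ is a strictly increasing function of $|\langle x_i,x_j\rangle|$. This inner product equals $t_j$ within a subspace and $t_j\cos\theta$ between the subspaces.

Fix $L>2$ and choose $t$ with $(n-1)\bar F(t)=Lq$. Since $q=o(N)$, we have $dt^2\to\infty$. By Chebyshev's inequality, with probability at least $1-4/L$, at least $q$ points in the subspace of $x_i$ have $t_j>t$.

A change of variables and the bound $1-u^2\sec^2\theta\le(1-u^2)e^{-u^2\tan^2\theta}$ give
$$n\bar F(t\sec\theta)\le n\sec\theta\;e^{-(d-3)t^2\tan^2\theta/2}\,\bar F(t)=o(q).$$
The left side is the expected number of points in the other subspace whose absolute inner product with $x_i$ exceeds $t$. The expected false fraction is thus at most $4/L+o(1)$, and $L$ is arbitrary. ∎
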